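# Harsanyi's Aggregation Theorem for Algebraic Expected Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Algebraic expected utility (AEU) evaluates a lottery by a pair of elements of a semiring. We ask whether it inherits Harsanyi's theorem: when several agents and a planner all maximize AEU, does the Pareto principle force the planner's utility to be a weighted sum of the agents' utilities? We answer this question for every totally ordered commutative semiring satisfying Weng's solvability condition $E_2$. The Pareto principle is always equivalent to weighted aggregation, with weights that may depend on the plausibility level and on the component of the pair. The dependence on the level can be removed for all profiles exactly when the semiring obeys a weak cancellation law. Both dependences can be removed exactly when addition is cancellative. We also determine when fixed weights exist on partially ordered idempotent scales. Among finite scales, this happens precisely for products of truncated $\kappa$-rankings.

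## 1 INTRODUCTION

One of the main consequences of expected utility (EU) concerns groups. Harsanyi (1955) showed that a planner who maximizes EU and respects the unanimous preferences of EU maximizers must maximize a weighted sum of their utilities. The axioms of individual choice thus determine the form of collective choice.

Counterparts of EU exist for other representations of uncertainty, including $\kappa$-rankings and possibility measures (Dubois and Prade (1995); Giang and Shenoy (2000, 2001)). Weng (2006) brought them together as algebraic expected utility, in which plausibilities belong to a semiring. He showed that AEU shares with EU its axioms, its linearity, its dynamic consistency and its autoduality. All of these concern a single decision maker, and it is natural to ask whether the analogy extends to groups.

The usual proofs of Harsanyi's theorem do not settle this. They rely on separation in a real vector space, whereas a semiring may have no subtraction and may contain zero divisors. The possibilistic counterpart due to Ben Amor et al. (2015) concerns the max–min scale.

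We show that the answer has three degrees. On every totally ordered scale, a Paretian planner aggregates by weights at each plausibility level (Theorem 2). The weights can be made independent of the level exactly under a weak cancellation law (Theorem 1). Two weight vectors then remain, one for the prospect of the best outcome and one for the prospect of the worst. A single vector always suffices exactly when addition is cancellative (Theorem 3). Qualitative possibility, $\kappa$-rankings and probability illustrate these three degrees in turn. The main tool is an elimination procedure that uses no subtraction. It also identifies the scales on which every polytope is defined by affine inequalities.

Section 2 sets up the collective decision problem. Section 3 proves the two aggregation theorems. Section 4 studies the weights on particular scales, including partially ordered ones. Section 5 discusses earlier results and Section 6 concludes.

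## 2 FRAMEWORK

We use the setting of Weng (2006), with a commutative product and with the order defined by $\oplus$. We write $\lambda\mu$ for $\lambda\otimes\mu$.

**Definition 1** *A scale is a commutative semiring $(P,\oplus,\otimes,0,1)$, with $0\ne1$, such that the relation*
$$\lambda\le\mu\iff\exists\nu\in P,\ \lambda\oplus\nu=\mu$$
*is antisymmetric and the following solvability condition holds:*

$E_2$ *For all $\lambda,\mu$ there are $s,t$ with $s\oplus t=1$, $\lambda=(\lambda\oplus\mu)s$ and $\mu=(\lambda\oplus\mu)t$.*

Both operations are monotone for this order. Weng's other solvability condition, $E_1$, need not be assumed.

Utilities belong to the binary scale $P_2=\{\langle\lambda,\mu\rangle:\lambda\oplus\mu=1\}$, where $\langle\lambda,\mu\rangle\le_2\langle\lambda',\mu'\rangle$ means $\lambda\le\lambda'$ and $\mu'\le\mu$. A *profile* consists of:

- a finite set $X$ of consequences, with a best element $\overline x$ and a worst element $\underline x$;
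- agents $1,\ldots,n$ and a planner, who has index $0$;
- for $i=0,\ldots,n$, a utility $u_i=\langle u_i^+,u_i^-\rangle:X\to P_2$ with $u_i(\overline x)=\langle1,0\rangle$ and $u_i(\underline x)=\langle0,1\rangle$.

The two extreme consequences are thus common to everybody. Nothing is assumed about the others.

For $y,a\in P^X$ put $y\cdot a=\bigoplus_x y(x)a(x)$ and $|y|=\bigoplus_x y(x)$. A *lottery* is a vector $\pi\in P^X$ with $|\pi|=1$. Individual $i$ ranks lotteries by
$$AEU_i(\pi)=\langle\pi\cdot u_i^+,\ \pi\cdot u_i^-\rangle .$$

A *weight vector* is a finite tuple $w$ of elements of $P$ with sum $1$. A *mixture* of vectors $a_1,\ldots,a_n$ is a vector $\bigoplus_i w_ia_i$, where $w$ is a weight vector.

**Definition 2** *A profile is Paretian if, for all lotteries $\pi,\pi'$,*
$$\big(\forall i\ge1,\ AEU_i(\pi)\le_2AEU_i(\pi')\big)\Rightarrow AEU_0(\pi)\le_2AEU_0(\pi').$$
*It is utilitarian if there are weight vectors $w^+,w^-$ such that*
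$$u_0^+=\bigoplus_{i=1}^n w_i^+u_i^+\qquad\text{and}\qquad u_0^-=\bigoplus_{i=1}^n w_i^-u_i^- .$$

A utilitarian profile is Paretian by monotonicity. Our subject is the converse.

An *affine inequality* is an inequality $f\le g$ in which each side is a constant plus a linear combination of the variables, with coefficients in $P$. We say that $c\in P^X$ *follows* $a_1,\ldots,a_n\in P^X$ if, for all $y,y'\in P^X$,
$$(\forall i,\ y\cdot a_i\le y'\cdot a_i)\Rightarrow y\cdot c\le y'\cdot c .$$
Suppose that $c$ and all the $a_i$ equal $1$ at a common coordinate. Constants can then be moved into the coefficients of that coordinate. In that case $c$ follows the $a_i$ iff it satisfies every affine inequality that they all satisfy.

## 3 AGGREGATION OF AEU

We write $z\ll a$, and call $z$ *negligible* next to $a$, when $a\oplus z=a$. By antisymmetry this is equivalent to $a\oplus z\le a$. In probability only $0$ is negligible. When $\oplus$ is the maximum, $z\ll a$ just means $z\le a$. The condition that governs aggregation is the following.

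$W$ (Weak cancellation) $\quad\lambda\nu\ll\lambda\mu\ \Rightarrow\ (\nu\ll\mu\ \text{ or }\ \lambda\nu=0)$.

To interpret it, take a chance $\nu$ that matters next to a chance $\mu$, and make both conditional on an event of plausibility $\lambda$. Condition $W$ says that the first still matters next to the second, unless it has become impossible.

Five lemmas prepare the first theorem. We begin with the arithmetic of scales. Part (d), which is close in spirit to $E_1$, will replace subtraction.

**Lemma 1** *In any scale:*

*(a) If $\lambda_1,\ldots,\lambda_k$ have sum $\sigma$, then $\lambda_i=\sigma w_i$ for some weight vector $w$. If $\mu\le\lambda$, then $\mu=\lambda t$ for some $t\le1$. Every element $\ge1$ is invertible.*

*(b) If $z\ll a$ and $a\le b$, then $z\ll b$.*

*In a totally ordered scale:*

*(c) If $z\ll a\oplus b$, then $z\ll\max(a,b)$.*

*(d) If $a\oplus\lambda\le b\oplus\mu$, there is $\delta$ such that*
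$$(\lambda=\mu\oplus\delta\text{ and }a\oplus\delta\le b)\quad\text{or}\quad(\mu=\lambda\oplus\delta\text{ and }a\le b\oplus\delta).$$

**Proof.** (a) The first claim follows by induction, applying $E_2$ to $\lambda_1\oplus\cdots\oplus\lambda_{k-1}$ and $\lambda_k$. For the second, write $\lambda=\mu\oplus\nu$ and apply $E_2$. The third is the case $\mu=1$.

(b) Write $b=a\oplus d$ and add $d$ to $a\oplus z=a$.

(c) Suppose $b\le a$, and put $2=1\oplus1$. By (b), $z\ll2a$. Hence $2(a\oplus z)=2a\oplus z\oplus z=2a$, and $2$ is invertible.

(d) Increasing $a$, we may assume $a\oplus\lambda=b\oplus\mu$. We obtain one of the alternatives with equalities. That statement is symmetric in $(a,\lambda)$ and $(b,\mu)$, so assume $\lambda=\mu\oplus d$. There are three cases, and each uses (c).

- $a=b\oplus e$. Then $d\oplus e\ll b\oplus\mu$. If $d\oplus e\ll b$, the first alternative holds with $\delta=d$. If $d\oplus e\ll\mu$, the second holds with $\delta=e$.
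- $b=a\oplus e$ and $d=e\oplus z$. Then $z\ll b\oplus\mu$. The first alternative holds, with $\delta=d$ if $z\ll b$ and with $\delta=e$ if $z\ll\mu$.
- $b=a\oplus e$ and $e=d\oplus z$. Then $z\ll a\oplus\lambda$. The first alternative holds, with $\delta=d$ if $z\ll a$ and with $\delta=e$ if $z\ll\lambda$. ∎

The second lemma eliminates an unknown between an upper bound and a lower bound.

**Lemma 2** *Let $P$ be a totally ordered scale satisfying $W$. Given $\gamma,\delta\in P$, use Lemma 1(a) to choose $s,t$, one of them equal to $1$, with $s\gamma=t\delta$. For all $a,b,a',b'\in P$, the system*
$$a\oplus\delta w\le b,\qquad a'\le b'\oplus\gamma w$$
*has a solution $w\le1$ iff*
$$a\le b,\qquad a'\le b'\oplus\gamma,\qquad sa'\oplus ta\le sb'\oplus tb. \tag{1}$$

**Proof.** Suppose that $w\le1$ is a solution. The first two inequalities of (1) are clear, and
$$sa'\oplus ta\le sb'\oplus t(a\oplus\delta w)\le sb'\oplus tb .$$

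Conversely, assume (1). If $a'\le b'$, take $w=0$. If $a\oplus\delta\le b$, take $w=1$. Otherwise $a\le b\le a\oplus\delta$ and $b'\le a'\le b'\oplus\gamma$. Write $b=a\oplus d$. If $d>\delta$, then $b=a\oplus\delta$, so we may take $d\le\delta$. The same argument applies to $a'$. Lemma 1(a) therefore gives $p,q\le1$ with
$$b=a\oplus\delta p,\qquad a'=b'\oplus\gamma q .$$
If $q\le p$, take $w=p$.

Otherwise write $q=p\oplus z$, and put $m=b'\oplus\gamma p$ and $k=s\gamma z=t\delta z$. The last inequality of (1) becomes $sm\oplus ta\oplus k\le sm\oplus ta$. By Lemma 1(c), $s\gamma z\ll sm$ or $t\delta z\ll ta$. If $k\ne0$, condition $W$ yields
$$\gamma z\ll m\quad\text{or}\quad\delta z\ll a .$$
If $k=0$, the same conclusion holds because $s=1$ or $t=1$. In the first case $a'=m$, and $w=p$ is a solution. In the second, $a\oplus\delta q=b$, and $w=q$ is a solution. ∎

The third lemma is a counterpart of Weyl's theorem on polytopes. The difficulty is that an unknown may occur on both sides of an inequality and cannot be cancelled. We replace each such inequality by a possibly stronger one that is still true at the vertices.

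**Lemma 3** *Let $P$ be a totally ordered scale satisfying $W$. The mixtures of $a_1,\ldots,a_n\in P^X$ form the solution set of a finite system of affine inequalities.*

**Proof.** Consider affine inequalities in the variables $c\in P^X$ and $w_1,\ldots,w_n$. *Vertex $i$* is the point where $c=a_i$, $w_i=1$ and the other $w_j$ are $0$. Call an inequality *valid* if it holds at all $n$ vertices. The equations $c=\bigoplus_i w_ia_i$ and $\bigoplus_i w_i=1$, each written as two inequalities, form a finite valid system $S_n$.

Let $S_k$ be a finite valid system in $c,w_1,\ldots,w_k$. We construct a finite valid system $S_{k-1}$ in $c,w_1,\ldots,w_{k-1}$, each of whose solutions extends to a solution of $S_k$.

An inequality of $S_k$ has the form $f\oplus\lambda w_k\le g\oplus\mu w_k$, where $f$ and $g$ do not involve $w_k$. Apply Lemma 1(d) to its instance at vertex $k$. According to the alternative obtained, replace it by
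$$f\oplus\delta w_k\le g\quad\text{(an upper bound)}\qquad\text{or}\qquad f\le g\oplus\delta w_k\quad\text{(a lower bound)}.$$
The new inequality holds at vertex $k$ by the choice of $\delta$. It holds at the other vertices because $w_k=0$ there. It implies the old inequality, as one sees by adding $\mu w_k$ or $\lambda w_k$, respectively, to both sides. We also include $0\le0$ as a bound of each kind.

Let $S_{k-1}$ consist of the inequalities (1) for all pairs of an upper and a lower bound. They are affine, since $s$ and $t$ depend only on the coefficients of $w_k$. They are valid by Lemma 2.

Fix a solution of $S_{k-1}$. Each upper bound confines $w_k$ to a lower set of the chain $\{w:w\le1\}$, and each lower bound confines it to an upper set. The finitely many lower sets are nested, as are the upper sets. By Lemma 2, the smallest lower set meets the smallest upper set. The solution therefore extends to $S_k$.

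It follows that every solution $c$ of $S_0$ is a mixture of the $a_i$. Conversely, the $a_i$ satisfy $S_0$, and affine inequalities are preserved by mixtures. ∎

The fourth lemma shows that the Pareto principle acts on the two components separately.

**Lemma 4** *On a totally ordered scale, in any Paretian profile, $u_0^+$ follows $u_1^+,\ldots,u_n^+$ and $u_0^-$ follows $u_1^-,\ldots,u_n^-$.*

**Proof.** We first show that, for $\alpha,\beta\in P_2$,
$$(\alpha_1\le\beta_1\text{ and }\alpha_1\le\alpha_2)\Rightarrow\alpha\le_2\beta. \tag{2}$$
Indeed, if $\beta_2=\alpha_2\oplus z$, then $1\oplus z\le\beta_1\oplus\beta_2=1$. Lemma 1(c) gives $z\ll\alpha_2$, so $\beta_2=\alpha_2$.

Suppose $y\cdot u_i^+\le y'\cdot u_i^+$ for all $i\ge1$. Let $\frac12$ be the inverse of $2$, and let $\varepsilon$ be the inverse of $2(1\oplus|y|\oplus|y'|)$. Choose $r$ with $|\varepsilon y|\oplus r=\frac12$. Adding $r\oplus\frac12$ to the coordinate $\underline x$ of $\varepsilon y$ gives a lottery $\pi$ such that
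$$\pi\cdot u_i^+=\varepsilon(y\cdot u_i^+)\le\tfrac12\le\pi\cdot u_i^-\qquad(i=0,\ldots,n).$$
Construct $\pi'$ from $y'$ in the same way. By (2), every agent weakly prefers $\pi'$ to $\pi$. The planner does too, and dividing by $\varepsilon$ gives $y\cdot u_0^+\le y'\cdot u_0^+$. Exchanging the two components and the two extreme consequences proves the other claim. ∎

The last lemma supplies a test profile. It does not require a total order.

**Lemma 5** *In any scale, let $\mu\oplus\nu=1$, $\lambda\le1$ and $\lambda\mu=\lambda$. The following profile on $X=\{\overline x,x_1,x_2,\underline x\}$ is Paretian.*

| | $u_1$ | $u_2$ | $u_0$ |
|---|---|---|---|
| $x_1$ | $\langle1,0\rangle$ | $\langle\mu,\nu\rangle$ | $\langle1,0\rangle$ |
| $x_2$ | $\langle\lambda\nu,1\rangle$ | $\langle0,1\rangle$ | $\langle0,1\rangle$ |

*If it is utilitarian, there is a weight vector $(w_1,w_2)$ with*
$$w_1\oplus w_2\mu=1,\qquad w_1\lambda\nu=0. \tag{3}$$

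**Proof.** Put $\ell=\lambda\nu$. Since $\lambda\oplus\ell=\lambda(\mu\oplus\nu)=\lambda$, we have $\ell\ll\lambda$. Hence $\ell\ll1$, and all entries lie in $P_2$.

Suppose that both agents weakly prefer $\pi'$ to $\pi$. As $u_0^-=u_1^-$, it suffices to prove $a\le b$, where $a=\pi\cdot u_0^+$ and $b=\pi'\cdot u_0^+$. The agents' preferences give
$$a\le\pi\cdot u_1^+\le\pi'\cdot u_1^+\le b\oplus\ell,\qquad\mu a\le\pi\cdot u_2^+\le\pi'\cdot u_2^+\le b .$$
By $E_2$, write $b=(b\oplus\lambda)s$ and $\lambda=(b\oplus\lambda)t$ with $s\oplus t=1$. Then $s\ell\ll s\lambda=tb$. Also $ta\le t(b\oplus\lambda)=\lambda$, so $ta$ is a multiple of $\lambda$. It follows that $ta=t\mu a\le tb$. Therefore
$$a=sa\oplus ta\le sb\oplus s\ell\oplus tb=b .$$
Finally, (3) is the equation $u_0^+=w_1u_1^+\oplus w_2u_2^+$ evaluated at $x_1$ and $x_2$. ∎

We can now characterize the scales on which Harsanyi's theorem holds.

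**Theorem 1** *For a totally ordered scale, the following are equivalent.*

1. *Condition $W$ holds.*
2. *The mixtures of any finite family of vectors form the solution set of finitely many affine inequalities.*
3. *Every Paretian profile is utilitarian.*
4. *Every Paretian profile with two agents and four consequences is utilitarian.*

**Proof.** Lemma 3 gives $1\Rightarrow2$. For $2\Rightarrow3$, note that all the $u_i^+$ equal $1$ at $\overline x$. By Lemma 4, $u_0^+$ satisfies every affine inequality satisfied by $u_1^+,\ldots,u_n^+$, so it is a mixture of them. The same reasoning applies to $u_0^-$, using $\underline x$. The implication $3\Rightarrow4$ is trivial.

Assume 4, and let $\lambda'\nu'\ll\lambda'\mu'$ with $\lambda'\nu'\ne0$. Put $\sigma=\mu'\oplus\nu'$ and $\lambda=\lambda'\sigma$. Write $\mu'=\sigma\mu$ and $\nu'=\sigma\nu$ with $\mu\oplus\nu=1$. Then $\lambda\mu=\lambda$ and $\lambda\nu\ne0$. We show that $\mu=1$, which gives $\nu'\ll\mu'$.

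If $\lambda\ge1$, it suffices to divide by $\lambda$. Otherwise Lemma 5 provides weights satisfying (3). As $\lambda\nu\neq0$, the element $w_1$ is not invertible, so $2w_1<1$. The first equation of (3) then forces $w_1<w_2\mu$ and $2w_2\mu\ge1$. In particular $w_2$ is invertible. Moreover
$$(w_1\oplus w_2\mu)\oplus w_2\nu=w_1\oplus w_2=1=w_1\oplus w_2\mu .$$
By Lemma 1(c), $w_2\nu\ll w_2\mu$. Hence $\nu\ll\mu$, that is, $\mu=1$. ∎

When $W$ fails, there are Paretian planners who are not utilitarian. The second theorem describes all Paretian planners, with or without $W$.

**Theorem 2** *On any totally ordered scale, a profile is Paretian iff for every level $\theta<1$ there are weight vectors $w^+(\theta)$ and $w^-(\theta)$ such that, for each sign and every lottery $\pi$,*
$$\pi\cdot u_0^\pm\le\theta\iff\bigoplus_{i=1}^n w_i^\pm(\theta)\,(\pi\cdot u_i^\pm)\le\theta. \tag{4}$$

**Proof.** Assume (4), and let $\pi\cdot u_i^+\le\pi'\cdot u_i^+$ for all $i\ge1$. Put $\theta=\pi'\cdot u_0^+$. If $\theta<1$, applying (4) first to $\pi'$ and then to $\pi$ gives $\pi\cdot u_0^+\le\theta$. If $\theta=1$, this inequality is automatic. The other sign is treated in the same way, so the profile is Paretian.

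Conversely, take a Paretian profile and fix $\theta<1$. By symmetry we only treat the sign $+$. We construct a quotient of $P$ that satisfies $W$ and still distinguishes the elements $\le\theta$ from the others. Define
$$a\preceq b\iff\forall p,q\in P,\ (p\oplus qb\le\theta\Rightarrow p\oplus qa\le\theta).$$
This preorder contains $\le$ and is compatible with both operations. Let $\equiv$ be the associated congruence and $h:P\to Q$ the quotient map. If $h(a)\le h(b)$, then $a\oplus d\equiv b$ for some $d$, so $a\preceq b$. If $a\preceq b$, then $a\le b$ or $a\equiv b$, so $h(a)\le h(b)$. Thus $Q$ is totally ordered. It inherits $E_2$, and $0\not\equiv1$ because $\theta<1$. Hence $Q$ is a scale.

*The scale $Q$ satisfies $W$.* Suppose $\mu\oplus\nu\not\equiv\mu$ and $\lambda\nu\not\equiv0$. There are $p,q,p',q'$ with
$$p\oplus q\mu\le\theta<p\oplus q\mu\oplus q\nu,\qquad p'\le\theta<p'\oplus q'\lambda\nu .$$
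Let $r=\min(q,q'\lambda)$. Then $r\mu\le\theta<\theta\oplus r\nu$. By Lemma 1(a), $r=q''\lambda$ for some $q''$. Choose $p''$ with $p''\oplus r\mu=\theta$. We obtain
$$p''\oplus q''\lambda\mu=\theta<p''\oplus q''(\lambda\mu\oplus\lambda\nu).$$
Thus $\lambda\mu\oplus\lambda\nu\not\equiv\lambda\mu$, as required.

*The vector $h(u_0^+)$ follows the $h(u_i^+)$.* We first claim that $a\preceq b$ implies $sa\le b\oplus z$ for some $s\le1$ and some $z$ with $s\equiv1$ and $z\equiv0$. This is clear if $a\le b$. Otherwise $a=b\oplus d$ and $a\equiv b$. Write $b=a\mu$ and $d=a\nu$ with $\mu\oplus\nu=1$. Condition $W$ in $Q$ gives $\mu\equiv1$ or $d\equiv0$. Take $(s,z)=(\mu,0)$ or $(s,z)=(1,d)$ accordingly.

Now let $y\cdot u_i^+\preceq y'\cdot u_i^+$ for all $i\ge1$, and let $s_i,z_i$ be given by the claim. Let $s$ be the product of the $s_i$ and $z$ the sum of the $z_i$. Then
$$s(y\cdot u_i^+)\le(y'\cdot u_i^+)\oplus z\qquad(i\ge1).$$
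By Lemma 4 this affine inequality also holds for $i=0$. Applying $h$ gives $y\cdot u_0^+\preceq y'\cdot u_0^+$.

*Construction of the weights.* By Lemma 3 in $Q$, there are $v_1,\ldots,v_n\in P$ with sum $\sigma\equiv1$ such that $u_0^+\equiv\bigoplus_i v_iu_i^+$ coordinatewise. Lemma 1(a) gives a weight vector $w$ in $P$ with $v_i=\sigma w_i\equiv w_i$. For every lottery $\pi$ we then have $\pi\cdot u_0^+\equiv\bigoplus_i w_i(\pi\cdot u_i^+)$. Taking $p=0$ and $q=1$ in the definition of $\preceq$ yields (4). ∎

## 4 PROPERTIES OF THE WEIGHTS

### 4.1 One Weight Vector or Two

In a utilitarian profile, the planner may give an agent's hopes one weight and the same agent's fears another. This freedom has no effect under EU. It is needed as soon as some nonzero plausibility is negligible.

**Theorem 3** *On a totally ordered scale, every Paretian profile is utilitarian with $w^+=w^-$ iff $\oplus$ is cancellative.*

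**Proof.** If $\oplus$ is cancellative, only $0$ is negligible, so $W$ holds. Take $w=w^+$ from Theorem 1. At each consequence,
$$u_0^+\oplus\bigoplus_i w_iu_i^-=\bigoplus_i w_i=1=u_0^+\oplus u_0^- ,$$
and we cancel $u_0^+$.

If $\oplus$ is not cancellative, the total order gives some $d\ne0$ and some $a$ with $d\ll a$. Then $z=(1\oplus a)^{-1}d$ is nonzero and $z\ll1$. Consider the profile

| | $u_1$ | $u_2$ | $u_0$ |
|---|---|---|---|
| $x_1$ | $\langle0,1\rangle$ | $\langle1,0\rangle$ | $\langle z,1\rangle$ |
| $x_2$ | $\langle1,0\rangle$ | $\langle0,1\rangle$ | $\langle1,0\rangle$ |

It is utilitarian with $w^+=(1,z)$ and $w^-=(1,0)$, hence Paretian. In any representation, the first row forces $w_2^+=z$ and the second forces $w_2^-=0$. ∎

### 4.2 The Usual Scales

Probability, over the reals or over any ordered field, has a cancellative sum. One weight vector suffices, as in Harsanyi's theorem.

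For $\kappa$-rankings and quantitative possibility, nonzero factors can be cancelled. Condition $W$ therefore holds, although $\oplus$ is not cancellative. For instance, written with ranks, the Paretian planners for $\kappa$-rankings are exactly those whose utility satisfies
$$u_0^\pm(x)=\min_i\big(w_i^\pm+u_i^\pm(x)\big),\qquad\min_i w_i^\pm=0 .$$

Condition $W$ also holds for the *truncated rankings* $L_k=(\{0,\ldots,k-1,\infty\},\min,+)$, where $k\ge1$ and every rank of at least $k$ is replaced by $\infty$. It holds as well for the scale of leading terms $r\epsilon^j$, with $r>0$ and $j\in\mathbb N$, together with $0$, in which a sum keeps only its terms of lowest degree. In this last example $\oplus$ is neither idempotent nor cancellative.

Qualitative possibility violates $W$ as soon as it has a level $0<e<1$: take $\lambda=\mu=e$ and $\nu=1$. On the scale $\{0,e,1\}$, the planner of Lemma 5 has $w^+(e)=(1,0)$ and $w^+(0)=(0,1)$. Agent 1 decides whether a lottery makes success fully possible, and agent 2 decides whether it makes success possible at all. No fixed weights reproduce this planner.

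Consider more generally $([0,1],\max,T)$, where $T$ is a continuous t-norm. An idempotent of $T$ in $(0,1)$ violates $W$ in the same way. A continuous t-norm with no such idempotent is isomorphic to the product or to the Łukasiewicz t-norm (Klement et al. (2000)), and both satisfy $W$. So these two are, up to isomorphism, the only continuous t-norms for which all Paretian profiles are utilitarian.

Finally, suppose that $1\oplus1\ne1$ while $\lambda\oplus\lambda=\lambda$ for some $\lambda\ne0$. Then $W$ fails with $\mu=\nu=1$. This covers scales that are probabilistic at high degrees and possibilistic at low ones, in the manner of the hybrid mixtures of Dubois et al. (2000).

### 4.3 Partially Ordered Scales

The property that all Paretian profiles are utilitarian passes to direct products of scales, such as vectors of probabilities. Indeed, two lotteries on one factor can be completed by a common lottery on the other factors. Each projection of a Paretian profile is therefore Paretian, and weights can be chosen factor by factor.

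When $\oplus$ is idempotent, we obtain a full characterization.

**Theorem 4** *Let $P$ be a scale, possibly partially ordered, with $1\oplus1=1$. Every Paretian profile is utilitarian iff the following condition holds:*

$W^*$ *If $\lambda,\mu\le1$ and $\lambda\mu=\lambda$, there is $t$ with $t\lambda=0$ and $t\oplus\mu=1$.*

**Proof.** Here $\oplus$ is the least upper bound. The elements $\le1$ form a scale containing all lottery values, utilities and weights, so we may assume that $1$ is the greatest element. Necessity follows from Lemma 5 with $\nu=1$, by taking $t=w_1$.

Assume $W^*$ and take a Paretian profile. By symmetry it suffices to treat $c=u_0^+$ and $a_i=u_i^+$. Setting the coordinate $\underline x$ of any $y\in P^X$ to $1$ gives a lottery whose value for individual $i$ is $\langle y\cdot u_i^+,1\rangle$. Hence $c$ follows the $a_i$. Let
$$J=\Big\{s\in P:\ sc\le\bigoplus_i w_ia_i\le c\ \text{ for some }w\in P^n\Big\}.$$
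This set contains $0$, is downward closed and is closed under $\oplus$. If $1\in J$, then $c=\bigoplus_i w_ia_i$, and the coordinate $\overline x$ shows that $w$ is a weight vector.

Suppose $1\notin J$. By Zorn's lemma, enlarge $J$ to a set $M$ that is maximal among the downward closed, $\oplus$-closed sets not containing $1$. Put $F=P\setminus M$. By maximality, $s\in F$ iff $s\oplus m=1$ for some $m\in M$. Multiplying two such equations shows that $F$ is closed under products. Also, whenever $s\oplus t=1$, one of $s,t$ belongs to $F$.

Define $a\preceq b$ to mean that $sa\le b$ for some $s\in F$. This preorder contains $\le$ and is compatible with both operations. Write $\equiv$ for the associated congruence. Since $a\preceq b$ iff $a\oplus b\equiv b$, and since $0\notin F$, the quotient $Q$ is a scale whose order is induced by $\preceq$. This order is total. Indeed, $E_2$ gives $s\oplus t=1$ with $sb\le a$ and $ta\le b$, and one of $s,t$ lies in $F$.

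To check $W$ in $Q$, suppose $s\lambda\nu\le\lambda\mu$ with $s\in F$. Put $\sigma=s\nu\oplus\mu$ and write $\mu=\sigma\mu'$. Then $(\lambda\sigma)\mu'=\lambda\sigma$, so $W^*$ gives $t$ with $t\lambda\sigma=0$ and $t\oplus\mu'=1$. If $t\in F$, then $ts\lambda\nu=0$ shows that $\lambda\nu\equiv0$. If $\mu'\in F$, then $\mu's\nu\le\mu$ shows that $\nu\preceq\mu$.

If $y\cdot a_i\preceq y'\cdot a_i$ for all $i$, a single $s\in F$ satisfies $(sy)\cdot a_i\le y'\cdot a_i$ for all $i$. The same inequality then holds for $c$. Thus $c$ follows the $a_i$ in $Q$, and Lemma 3 gives $v\in P^n$ with $c\equiv\bigoplus_i v_ia_i$. Since $X$ is finite, some $s\in F$ satisfies
$$sc\le\bigoplus_i v_ia_i\qquad\text{and}\qquad s\bigoplus_i v_ia_i\le c .$$
Taking $w=sv$ shows that $s^2\in J$, which contradicts $s^2\in F$. ∎

This settles the question for all finite scales.

**Corollary 1** *On a finite scale, every Paretian profile is utilitarian iff the scale is isomorphic to a direct product of truncated rankings $L_k$.*

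**Proof.** An element $a\ge1$ is invertible, so $a^r=1$ for some $r\ge1$, and $1\le a\le a^r$ gives $a=1$. Hence $1\oplus b=1$ for all $b$, and Theorem 4 applies. Each $L_k$ satisfies $W^*$, and a direct product satisfies $W^*$ iff its factors do.

Conversely, assume $W^*$. If $e^2=e$ with $e\ne0,1$, choose $t$ with $te=0$ and $t\oplus e=1$. Then $t^2=t$, and $a\mapsto(ea,ta)$ is an isomorphism onto the product of the smaller scales $eP$ and $tP$. By induction we may assume that $0$ and $1$ are the only multiplicative idempotents.

The powers of any $a<1$ decrease to an idempotent, so $a$ is nilpotent. A sum of two nilpotent elements is nilpotent. Thus $s\oplus t=1$ forces $s=1$ or $t=1$, and $E_2$ makes the order total.

Let $g$ be the greatest element below $1$. If $g^{j+1}<b\le g^j$, then $b=g^jt$ with $t>g$, so $b=g^j$. The scale is therefore $1>g>\cdots>g^k=0$ for some $k$, which is $L_k$. ∎

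## 5 RELATED WORKS

The criterion, the binary scale and condition $E_2$ are taken from Weng (2006), where the first claim of Lemma 1(a) also appears. For probability, our results reduce to the theorem of Harsanyi (1955) with common extreme consequences. Its derivation from convex duality is well known (see De Meyer and Mongin (1995)). McCarthy et al. (2019) remove continuity and completeness from that theorem while keeping probabilistic lotteries. Here it is the calculus of lotteries that varies.

The closest decision-theoretic work is that of Ben Amor et al. (2015). They derive egalitarian aggregation from Pareto unanimity for the pessimistic criterion of Dubois and Prade (1995). We treat the two-sided criterion on general scales and impose no richness on the consequences. In this setting, fixed weights can fail on the max–min scale, and Theorem 2 gives their replacement. The level-by-level form of (4) resembles the implicit utility of Dekel (1986). The quotient used to prove it is a syntactic congruence, a standard construction in automata theory.

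Several special cases and relatives of Lemma 3 are known:

- Over ordered fields it is Weyl's theorem. Our proof adapts the classical one by Fourier–Motzkin elimination.
- For the max-plus semiring, separation goes back to Zimmermann (1977), and finite descriptions of polyhedra are studied by Gaubert and Katz (2011). Allamigeon et al. (2014) develop elimination over a class of totally ordered idempotent semirings.
- Maxwell and Smith (2023) use elimination to prove separation results over stringent ordered hyperfields.
- Wilding et al. (2013) study the analogous separation of row spaces by linear equations, under the name of exactness.

On the negative side, Nitica (2010) found max–min segments in the plane that cannot be separated from a point by a hyperplane (see also Nitica and Sergeev (2010)). Lemma 5 produces an obstruction of this kind from every failure of $W$. When $\oplus$ is the maximum, $W$ is the weak cancellation law of fuzzy logic (Montagna et al. (2006)).

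The equivalence of statements 1 and 2 in Theorem 1 places the field and max-plus theorems and the max–min counterexample under one necessary and sufficient condition. It assumes neither idempotency, nor subtraction, nor the absence of zero divisors. We are not aware of an earlier statement of this equivalence, or of Theorems 2–4.

## 6 CONCLUSION

We have determined what the Pareto principle implies for AEU maximizers on every totally ordered scale. Weighted aggregation always holds level by level. Fixed weights are guaranteed exactly by weak cancellation, and a single weight vector exactly by additive cancellation. Decision models that satisfy the same axioms for one individual can therefore behave quite differently for a group. In particular, a designer who wants a finite scale on which unanimity guarantees fixed weights must use truncated rankings or products of them.

Our results assume a commutative product and common best and worst consequences. Removing these assumptions remains open, as does a full characterization for partially ordered scales whose sum is not idempotent.
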